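# SHARP SINR GUARANTEES FOR ARTIFICIAL-NOISE-AIDED BEAMFORMING WITH A GENERAL-RANK LEGITIMATE CHANNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the joint design of a transmit beamformer and artificial noise (AN) under a signal-to-interference-plus-noise ratio (SINR) target $\gamma_b$ for a legitimate receiver (Bob) and a limit $\gamma_e<\gamma_b$ for any number of unauthorized receivers (Eves). Semidefinite program (SDP) relaxation is known to solve this problem when Bob's channel correlation matrix has rank one. We extend that result to every correlation matrix. Any feasible point of the relaxation can be turned into a beamforming design that uses no more power, respects all limits on Eves, and gives Bob an SINR of at least $\gamma_b/\rho$. Here $\rho$ is an explicit function of Bob's eigenvalues and the normalized power, and it equals one in the rank-one case. For every spectrum, $\rho$ is the exact worst-case factor over all sets of Eves, provided that $\gamma_b/\rho\ge\gamma_e$. We also determine the best guarantee attainable in polynomial time when the spectrum consists of a fixed number of eigenvalues above a flat floor, assuming that P $\ne$ NP and that this guarantee is at least $\gamma_e$. Under the same two assumptions, SDP relaxation has the optimal worst-case guarantee when Bob's channel is known up to an isotropic error.

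*Index Terms*— Transmit beamforming, artificial noise, SDP relaxation, approximation bound, hardness of approximation

## 1. INTRODUCTION

This paper is concerned with a multiple-antenna transmitter (Alice) that must serve Bob while keeping the reception of several Eves poor. Following Goel and Negi [2], Alice may add AN to her signal. Liao, Chang, Ma and Chi [1] proposed to optimize the beamformer and the AN covariance together, so as to meet the SINR requirements with the least power. Their main result, [1, Prop. 1], is that SDP relaxation solves this nonconvex problem globally if Bob's correlation matrix $\mathbf R_h$ has rank one, as it does under perfect channel state information (CSI). An arbitrarily small isotropic estimation error already violates this hypothesis.

Later work has supplied further exact cases. The journal version [3] shows that the problem is NP-hard in general, and that the relaxation is also exact for spatially white Eves and for at most two Eves. Li and Ma [4] treat multiple-antenna and uncertain Eves, with Bob's channel still known exactly. Rank reduction [5, 6] gives exactness when there are few constraints. For the related robust downlink problem, exactness holds if the CSI errors are small enough [7, 8]. Outside the exact cases, one can fix the AN and apply the randomized rounding of Nemirovski, Roos and Terlaky [9]; see [10] for its use in beamforming. With $M$ Eves this loses a factor $O(\log M)$ in Bob's SINR. That bound grows with $M$, and it does not approach one as Bob's CSI becomes perfect.

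This paper determines how much SINR must be given up for a general $\mathbf R_h$, with no assumption on the number or the channels of Eves. We first obtain a loss factor $\rho$ that contains [1, Prop. 1] as the case $\operatorname{rank}\mathbf R_h=1$ (Proposition 1). It is sharp for every $\mathbf R_h$ as long as $\gamma_b/\rho\ge\gamma_e$ (Proposition 2).

We then ask whether any other efficient method can do better. Let $\lambda_1$ be the largest eigenvalue of $\mathbf R_h$, and let all but a fixed number of the eigenvalues be at most $\beta<\lambda_1$. Let $P_0$ be the power needed in the absence of Eves, and suppose that the design problem is feasible with power $P$. Then the fraction

$$
\alpha=\max\left\{0,\ \frac{\lambda_1-\beta P/P_0}{\lambda_1-\beta}\right\}
$$

of Bob's target can be approached in polynomial time (Proposition 3). If $\gamma_e\le\alpha\gamma_b<\gamma_b$, exceeding this fraction by any constant factor is NP-hard (Proposition 4).

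The hardness proof builds on the Smooth Label Cover method of [11, 12, 13]. It is related to Brieden's inapproximability result for norm maximization over polytopes [14]. The new difficulty is that AN loosens all the constraints at once, so the reduction has to withstand every AN covariance.

## 2. SIGNAL MODEL AND PROBLEM STATEMENT

We use the model of [1]. Alice has $N_t$ antennas and sends $\mathbf w s(t)+\mathbf z(t)$, where $s(t)$ has unit variance and $\mathbf z(t)\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$ is the AN. Each receiver has one antenna. Bob has channel correlation matrix $\mathbf R_h\succeq\mathbf 0$, $\mathbf R_h\neq\mathbf 0$, and noise variance $\sigma_n^2>0$. Eve $m$ has correlation matrix $\mathbf R_{g,m}\succeq\mathbf 0$ and noise variance $\sigma_{v,m}^2>0$. Bob's SINR is

$$
\mathrm{SINR}_b=\frac{\mathbf w^H\mathbf R_h\mathbf w}{\mathrm{Tr}(\mathbf R_h\boldsymbol\Sigma)+\sigma_n^2}.
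$$

For $\gamma_b>\gamma_e>0$, the design problem is

$$
\begin{aligned}
P^\star_{\rm AN}=\min_{\mathbf w,\ \boldsymbol\Sigma\succeq\mathbf 0}\ \ &\|\mathbf w\|^2+\mathrm{Tr}(\boldsymbol\Sigma)\\
\text{s.t.}\ \ &\mathrm{SINR}_b\ge\gamma_b,\\
&\mathbf w^H\mathbf R_{g,m}\mathbf w\le\gamma_e\big(\mathrm{Tr}(\mathbf R_{g,m}\boldsymbol\Sigma)+\sigma_{v,m}^2\big),\quad m=1,\dots,M.
\end{aligned}\tag{1}
$$

Its SDP relaxation is

$$
\begin{aligned}
P^\star_{\rm SDP}=\min_{\mathbf W,\boldsymbol\Sigma\succeq\mathbf 0}\ \ &\mathrm{Tr}(\mathbf W)+\mathrm{Tr}(\boldsymbol\Sigma)\\
\text{s.t.}\ \ &\mathrm{Tr}(\mathbf R_h\mathbf W)\ge\gamma_b\big(\mathrm{Tr}(\mathbf R_h\boldsymbol\Sigma)+\sigma_n^2\big),\\
&\mathrm{Tr}(\mathbf R_{g,m}\mathbf W)\le\gamma_e\big(\mathrm{Tr}(\mathbf R_{g,m}\boldsymbol\Sigma)+\sigma_{v,m}^2\big),\quad m=1,\dots,M.
\end{aligned}\tag{2}
$$

We call a design $(\mathbf w,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma\succeq\mathbf 0$ *admissible* if it meets the $M$ constraints on Eves. These constraints will never be relaxed. By "the Eve $(\mathbf g,b)$", where $b>0$, we mean a perfectly known Eve with correlation matrix $\mathbf g\mathbf g^H$ and noise variance $b/\gamma_e$. Her constraint is

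$$
|\mathbf g^H\mathbf w|^2\le\gamma_e\,\mathbf g^H\boldsymbol\Sigma\mathbf g+b.\tag{3}
$$

Let $\lambda_1\ge\dots\ge\lambda_{N_t}$ be the eigenvalues of $\mathbf R_h$, with orthonormal eigenvectors $\mathbf u_i$. Put $\lambda_{N_t+1}=0$ and $r=\operatorname{rank}\mathbf R_h$. For a power budget $P$, write

$$
S_0=\gamma_b\sigma_n^2,\qquad q=P/S_0,\qquad P_0=S_0/\lambda_1 .
$$

Every feasible point of (2) uses power at least $P_0$. We therefore assume throughout that $P\ge P_0$, that is, $q\ge1/\lambda_1$.

Two quantities will describe the attainable SINR. The first is

$$
\rho=\max\{t\in[1,r]:F(t)\le qt\},\qquad F(t)=\int_0^t\frac{ds}{\lambda_{\lceil s\rceil}}.\tag{4}
$$

The maximum exists because $F$ is continuous and $F(1)\le q$. In words, $\rho$ is the largest number of leading eigenvalues, possibly fractional, whose harmonic mean is at least $S_0/P$. The second quantity, defined for $0\le\beta<\lambda_1$, is

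$$
\alpha(\beta)=\max\left\{0,\ \frac{1-\beta q}{1-\beta/\lambda_1}\right\}\in[0,1].\tag{5}
$$

## 3. PROPOSED DESIGNS AND THEIR OPTIMALITY

Sections 3.1 and 3.2 measure a beamforming design against the relaxation (2). Sections 3.3 and 3.4 measure it against the true problem (1).

### 3.1. Beamformer Extraction from the SDP Relaxation

Let $(\mathbf W,\boldsymbol\Sigma)$ be feasible for (2) with power at most $P$. We keep $\boldsymbol\Sigma$ and take

$$
\mathbf w=\mathbf W^{1/2}\boldsymbol\xi,\qquad \boldsymbol\xi\ \text{a unit principal eigenvector of }\mathbf C=\mathbf W^{1/2}\mathbf R_h\mathbf W^{1/2}.\tag{6}
$$

Since $\boldsymbol\xi\boldsymbol\xi^H\preceq\mathbf I$, we have $\mathbf w\mathbf w^H\preceq\mathbf W$. Hence $(\mathbf w,\boldsymbol\Sigma)$ is admissible and has power at most $P$.

To bound Bob's SINR, let

$$
S=\mathrm{Tr}(\mathbf R_h\mathbf W)=\mathrm{Tr}(\mathbf C),\qquad L=\mathbf w^H\mathbf R_h\mathbf w=\lambda_{\max}(\mathbf C),\qquad t=S/L .
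$$

Then $S\ge S_0>0$, and $1\le t\le r$ because $\operatorname{rank}\mathbf C\le r$. The matrix $\mathbf R_h^{1/2}\mathbf W\mathbf R_h^{1/2}$ has the same eigenvalues as $\mathbf C$. Consequently the numbers $x_i=\lambda_i\mathbf u_i^H\mathbf W\mathbf u_i/L$, $i\le r$, lie in $[0,1]$ and sum to $t$. Among all such numbers, $\sum_i x_i/\lambda_i$ is least when the lowest indices are filled first, and it then equals $F(t)$. Thus

$$
LF(t)\le L\sum_{i=1}^r\frac{x_i}{\lambda_i}\le\mathrm{Tr}(\mathbf W)\le P=qS_0\le qS=qLt .
$$

By (4), $t\le\rho$. Therefore $L\ge S/\rho$, and Bob's constraint in (2) gives the following result.

**Proposition 1.** *Let $\mathbf R_h$, $M$ and the $\mathbf R_{g,m}$ be arbitrary. If $(\mathbf W,\boldsymbol\Sigma)$ is feasible for (2) with power at most $P$, then the design (6) is admissible, has power at most $P$, and satisfies*

$$
\mathrm{SINR}_b\ge\gamma_b/\rho .
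$$

If $r=1$, then $\rho=1$, so the design is feasible for (1). If in addition $(\mathbf W,\boldsymbol\Sigma)$ is optimal, then $\|\mathbf w\|^2=\mathrm{Tr}(\mathbf W)$, and $\mathbf w\mathbf w^H\preceq\mathbf W$ forces $\mathbf W=\mathbf w\mathbf w^H$. This is [1, Prop. 1].

There is also a closed-form bound. For $\lambda_2\le\beta<\lambda_1$ and $t\in[1,r]$ we have $\beta F(t)\ge\beta/\lambda_1+t-1$. Combining this with $F(\rho)\le q\rho$ gives

$$
1/\rho\ge\alpha(\beta).\tag{7}
$$

For fixed $P/P_0$, the loss therefore vanishes as $\lambda_2/\lambda_1\to0$, uniformly in $N_t$ and $M$.

### 3.2. Worst-Case Gap of the Relaxation

We next show that $\rho$ cannot be lowered for any spectrum. The following finite set of directions will be used here and in the next two subsections.

For $d\ge1$ and $0<\eta\le1/4$, put $J=\lceil\sqrt{2d/\eta}\,\rceil$. Let $\mathcal N(d,\eta)$ consist of the vectors $\mathbf a\in\mathbb C^d$ that have $\|\mathbf a\|_\infty=1$, some entry equal to $1$, and all real and imaginary parts in $J^{-1}\mathbb Z$. It has at most $d(2J+1)^{2(d-1)}$ elements. For each $\mathbf x\ne\mathbf 0$, some $\mathbf a\in\mathcal N(d,\eta)$ satisfies

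$$
|\mathbf a^H\mathbf x|^2\ge(1-\eta)\|\mathbf a\|^2\|\mathbf x\|^2,\qquad \|\mathbf a\|\ge\frac{\|\mathbf x\|}{2\|\mathbf x\|_\infty}.\tag{8}
$$

To see this, divide $\mathbf x$ by an entry of largest modulus to get $\mathbf x'$. Round all real and imaginary parts of $\mathbf x'$ toward zero on the grid to get $\mathbf a$. Then $\|\mathbf a-\mathbf x'\|^2\le2d/J^2\le\eta\|\mathbf x'\|^2$. This bounds the distance from $\mathbf x'$ to the line $\mathbb C\mathbf a$, which gives the first inequality. It also gives $\|\mathbf a\|\ge(1-\sqrt\eta)\|\mathbf x'\|$, which implies the second.

Now fix $\mathbf R_h$ and $P$. Put $L=S_0/\rho$ and $x_i=\min\{1,\max\{0,\rho-i+1\}\}$, and define

$$
\mathbf W_0=L\sum_{i=1}^r\frac{x_i}{\lambda_i}\mathbf u_i\mathbf u_i^H,\qquad \mathbf H=[\sqrt{\lambda_1}\mathbf u_1,\dots,\sqrt{\lambda_r}\mathbf u_r].
$$

Introduce the Eves $(\mathbf H\mathbf a/\|\mathbf a\|,\,L)$ for all $\mathbf a\in\mathcal N(r,\eta)$. We have

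$$
\mathrm{Tr}(\mathbf R_h\mathbf W_0)=S_0,\qquad \mathbf H^H\mathbf W_0\mathbf H\preceq L\mathbf I,\qquad \mathrm{Tr}(\mathbf W_0)=LF(\rho)\le P.
$$

Thus $(\mathbf W_0,\mathbf 0)$ is feasible for (2) within the budget.

On the other hand, let $(\mathbf w,\boldsymbol\Sigma)$ be admissible. Each of these Eves has $\mathbf g\mathbf g^H\preceq\mathbf H\mathbf H^H=\mathbf R_h$. Applying (8) to $\mathbf H^H\mathbf w$, if it is nonzero, and then (3), we obtain

$$
(1-\eta)\,\mathbf w^H\mathbf R_h\mathbf w\le\gamma_e\mathrm{Tr}(\mathbf R_h\boldsymbol\Sigma)+\frac{\gamma_b}{\rho}\sigma_n^2 .
$$

Dividing by $\mathrm{Tr}(\mathbf R_h\boldsymbol\Sigma)+\sigma_n^2$ and taking $\eta$ small proves the converse to Proposition 1.

**Proposition 2.** *For every $\mathbf R_h$, $P\ge P_0$ and $\delta>0$, there is a finite set of perfectly known Eves for which $P^\star_{\rm SDP}\le P$, while every admissible design, of any power, has*

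$$
\mathrm{SINR}_b\le(1+\delta)\max\{\gamma_e,\ \gamma_b/\rho\}.
$$

*In particular, $\rho$ is the exact worst-case loss factor whenever $\gamma_b/\rho\ge\gamma_e$.*

The term $\gamma_e$ is unavoidable in a bound that holds at any power. The design $\mathbf w=c\mathbf u_1$, $\boldsymbol\Sigma=\mathbf w\mathbf w^H/\gamma_e$ is always admissible, and its $\mathrm{SINR}_b$ tends to $\gamma_e$ as $c\to\infty$.

### 3.3. A Design for Several Dominant Eigenvalues

Proposition 2 shows that the relaxation can promise too much. Against the true optimum, a better guarantee is possible. Suppose that $P^\star_{\rm AN}\le P$, that $\lambda_{k+1}\le\beta<\lambda_1$, and that $\alpha=\alpha(\beta)>0$. We search over directions in the leading $k$-dimensional eigenspace, a familiar device in norm maximization [15].

Let $0<\delta\le1/4$, $\gamma'=(1-\delta)\alpha\gamma_b$ and $\mathbf H_k=[\sqrt{\lambda_1}\mathbf u_1,\dots,\sqrt{\lambda_k}\mathbf u_k]$. For each $\mathbf a\in\mathcal N(k,\delta)$, put $\mathbf h=\mathbf H_k\mathbf a/\|\mathbf a\|$ and solve

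$$
\begin{aligned}
\max_{\mathbf W,\boldsymbol\Sigma\succeq\mathbf 0}\ \ &\mathbf h^H\mathbf W\mathbf h-\gamma'\big(\mathrm{Tr}(\mathbf R_h\boldsymbol\Sigma)+\sigma_n^2\big)\\
\text{s.t.}\ \ &\mathrm{Tr}(\mathbf W)+\mathrm{Tr}(\boldsymbol\Sigma)\le P\ \text{ and the constraints on Eves in (2)}.
\end{aligned}\tag{9}
$$

At least one of these SDPs has a nonnegative value. Indeed, let $(\bar{\mathbf w},\bar{\boldsymbol\Sigma})$ be feasible for (1) with power at most $P$. Put $S=\bar{\mathbf w}^H\mathbf R_h\bar{\mathbf w}$ and $S_1=\|\mathbf H_k^H\bar{\mathbf w}\|^2$. The component of $\bar{\mathbf w}$ in the span of $\mathbf u_1,\dots,\mathbf u_k$ has squared norm at least $S_1/\lambda_1$, and $\|\bar{\mathbf w}\|^2\le P\le qS$. Hence

$$
S-S_1\le\beta\,(qS-S_1/\lambda_1),
$$

that is, $S_1\ge\alpha S$. By (8), some $\mathbf a$ gives $|\mathbf h^H\bar{\mathbf w}|^2\ge(1-\delta)\alpha S$. For this $\mathbf a$, the point $(\bar{\mathbf w}\bar{\mathbf w}^H,\bar{\boldsymbol\Sigma})$ has a nonnegative objective in (9).

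From any solution with nonnegative value, form $\mathbf w=\mathbf W\mathbf h/(\mathbf h^H\mathbf W\mathbf h)^{1/2}$. This is a standard construction; see, e.g., [16]. The Cauchy–Schwarz inequality gives $\mathbf w\mathbf w^H\preceq\mathbf W$. Since $\mathbf h\mathbf h^H\preceq\mathbf R_h$, we also have $\mathbf w^H\mathbf R_h\mathbf w\ge|\mathbf h^H\mathbf w|^2=\mathbf h^H\mathbf W\mathbf h$. So $\mathrm{SINR}_b\ge\gamma'$, and we have proved the following.

**Proposition 3.** *Suppose that $P^\star_{\rm AN}\le P$ and $\lambda_{k+1}\le\beta<\lambda_1$, and let $0<\delta\le1/4$. By solving $O_k(\delta^{-(k-1)})$ SDPs, one obtains an admissible design of power at most $P$ with*

$$
\mathrm{SINR}_b\ge(1-\delta)\,\alpha(\beta)\,\gamma_b .
$$

The case $\alpha(\beta)=0$ is trivial. For fixed $k$ the procedure takes polynomial time. The feasible set of (9) is bounded and has small multiples of $(\mathbf I,\mathbf I)$ in its interior, so the usual numerical errors can be absorbed in $\delta$. For bounded rank we may take $\beta=0$, and the SINR loss becomes arbitrarily small.

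### 3.4. Optimality Among Polynomial-Time Algorithms

We now prove that $\alpha(\beta)$ is the limit of efficient computation. The only external result needed is the hardness of Smooth Label Cover, introduced in [11], in the form given in [12, 13].

An instance consists of a regular graph $(V,E)$ and maps $\pi_{e,v}:[n]\to[n']$, one for each edge $e$ and each endpoint $v$ of $e$. Here $[n]=\{1,\dots,n\}$. A labeling $\ell:V\to[n]$ *satisfies* $e=\{v,v'\}$ if $\pi_{e,v}(\ell(v))=\pi_{e,v'}(\ell(v'))$.

**Fact 1** ([12, 13]). *For every $\zeta>0$ there is an integer $\tau$ such that, for every $\omega>0$, there are $n,n'$ with the following property. It is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which no labeling satisfies more than a fraction $\zeta$ of them. This holds for instances such that:*

1. *for every $v$ and all $i\ne i'$, at most a fraction $\omega$ of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$;*
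2. *every preimage $\pi_{e,v}^{-1}(j)$ has at most $\tau$ elements;*
3. *every set of $\nu|V|$ vertices spans at least $(\nu^2/2)|E|$ edges.*

**Step 1: From labelings to a subspace.** This step adapts the decoding argument of [12, 13]. Fix a rational $\eta\in(0,1/4]$ and put $\theta=\eta/4$. Apply Fact 1 with $\zeta=\theta^{12}/8$ and then $\omega=\theta^{12}/(64\tau^4)$.

Let $\mathcal L$ be the space of block vectors $\mathbf x=(\mathbf x_v)_{v\in V}$, $\mathbf x_v\in\mathbb C^n$, such that

$$
\sum_{i\in\pi_{e,v}^{-1}(j)}x_v(i)=\sum_{i\in\pi_{e,v'}^{-1}(j)}x_{v'}(i)\qquad\text{for all }e=\{v,v'\}\in E,\ j\in[n'].\tag{10}
$$

If $\ell$ satisfies all edges, then the vector whose blocks are the standard basis vectors $\mathbf e_{\ell(v)}$ belongs to $\mathcal L$. We claim that in the other case of Fact 1,

$$
\sum_{v\in V}\|\mathbf x_v\|_\infty\le\eta\sqrt{|V|}\,\|\mathbf x\|\qquad\text{for all }\mathbf x\in\mathcal L.\tag{11}
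$$

Suppose that $\mathbf x\in\mathcal L$ violates (11), and scale it so that $\|\mathbf x\|^2=|V|$. The sum in (11) then exceeds $4\theta|V|$. Let

$$
V_0=\{v:\ \|\mathbf x_v\|_\infty\ge\theta,\ \|\mathbf x_v\|\le1/\theta\}.
$$

Vertices with $\|\mathbf x_v\|_\infty<\theta$ contribute at most $\theta|V|$ to the sum. Vertices with $\|\mathbf x_v\|>1/\theta$ contribute at most $\theta\sum_v\|\mathbf x_v\|^2=\theta|V|$. So $V_0$ contributes more than $2\theta|V|$, and Cauchy–Schwarz yields $|V_0|\ge4\theta^2|V|$. By property 3, $V_0$ spans at least a fraction $8\theta^4$ of the edges.

For $v\in V_0$ define

$$
A_v=\{i:|x_v(i)|\ge\theta/2\},\qquad B_v=\{i:|x_v(i)|\ge\theta/(4\tau)\}.
$$

Then $1\le|A_v|\le4/\theta^4$ and $|B_v|\le16\tau^2/\theta^4$. Call an edge $e$ inside $V_0$ *good* if $\pi_{e,v}$ is injective on $B_v$ at both endpoints. By property 1, regularity, and a union bound over both endpoints and all pairs of labels in $B_v$, the good edges form at least a fraction

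$$
8\theta^4-\omega\,(16\tau^2/\theta^4)^2=4\theta^4
$$

of $E$.

Take a good edge $e=\{v,v'\}$ and a label $i$ with $|x_v(i)|\ge\theta$, and put $j=\pi_{e,v}(i)$. By property 2, labels outside $B_v$ contribute at most $\theta/4$ in modulus to the left side of (10). The same holds for labels outside $B_{v'}$ on the right side. Since $i$ is the only label of $B_v$ on the left, that side has modulus at least $3\theta/4$. The right side contains at most one label of $B_{v'}$. This label must therefore exist, and its entry has modulus at least $\theta/2$. Thus some pair in $A_v\times A_{v'}$ satisfies $e$.

Label each $v\in V_0$ independently and uniformly from $A_v$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $4\theta^4(\theta^4/4)^2=\theta^{12}/4>\zeta$. This contradiction proves (11).

**Step 2: The beamforming instance.** Fix rational numbers $\gamma_b>\gamma_e>0$, $\sigma_n^2>0$, $\lambda_1\ge\dots\ge\lambda_k>\beta>0$ and $P>P_0$. Then $\alpha=\alpha(\beta)<1$. Put

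$$
p=(1-\alpha)S_0/\beta,\qquad D=n|V|,\qquad N_t=k+D,\qquad \mathbf R_h=\mathrm{diag}(\lambda_1,\dots,\lambda_k,\beta,\dots,\beta).
$$

Write $\mathbf w=(w_1,\dots,w_k,\mathbf y)$ with $\mathbf y\in\mathbb C^D$. Let $\boldsymbol\Pi$ be the orthogonal projector onto $\mathcal L$. It is rational and computable in polynomial time, since (10) has integer coefficients. For $\mathbf a\in\mathbb C^n$, let $\mathbf a^{(v)}\in\mathbb C^D$ have block $v$ equal to $\mathbf a$ and all other blocks zero. We use three groups of Eves $(\mathbf g,b)$:

- **(E1)** For $i\le k$, take $\mathbf g=\mathbf e_i$. Set $b=(\alpha+\eta/k)S_0/\lambda_1$ if $i=1$, and $b=\eta S_0/(k\lambda_i)$ otherwise.
- **(E2)** For $j\le D$, take $\mathbf g=(\mathbf 0,(\mathbf I-\boldsymbol\Pi)\mathbf e_j)$ and $b=\eta S_0/(\beta D)$.
- **(E3)** For $v\in V$ and $\mathbf a\in\mathcal N(n,\eta)$, take $\mathbf g=(\mathbf 0,\boldsymbol\Pi\mathbf a^{(v)})$ and $b=p/|V|$.

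Eves with $\mathbf g=\mathbf 0$ impose no constraint and may be dropped. As $n$ and $\eta$ are constants, $M=O(N_t)$ and the construction takes polynomial time.

**Step 3: A satisfying labeling gives a feasible design.** Let $\ell$ satisfy all edges. Take $\boldsymbol\Sigma=\mathbf 0$ and

$$
w_1=\sqrt{\alpha S_0/\lambda_1},\qquad w_2=\dots=w_k=0,\qquad \mathbf y_v=\sqrt{p/|V|}\;\mathbf e_{\ell(v)} .
$$

The constraints (E1) are immediate. Those of (E2) hold because $\mathbf y\in\mathcal L$. Those of (E3) hold because $\boldsymbol\Pi\mathbf y=\mathbf y$ and $\|\mathbf a\|_\infty=1$. Bob's signal power is $\alpha S_0+\beta p=S_0$, so $\mathrm{SINR}_b=\gamma_b$. By (5), the transmit power is

$$
\frac{\alpha S_0}{\lambda_1}+p=\frac{S_0}{\beta}\Big(1-\alpha\big(1-\beta/\lambda_1\big)\Big)\le qS_0=P .
$$

**Step 4: Under (11), no choice of AN can compensate.** Let $(\mathbf w,\boldsymbol\Sigma)$ be any admissible design. Put $\boldsymbol\Omega=\gamma_e\boldsymbol\Sigma$, and let $\boldsymbol\Omega'$ be its lower right $D\times D$ block. Summing (3) over (E1) with weights $\lambda_i$, and over (E2) with weight $\beta$, gives

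$$
\sum_{i\le k}\lambda_i|w_i|^2\le\sum_{i\le k}\lambda_i\Omega_{ii}+(\alpha+\eta)S_0,\tag{12}
$$

$$
\beta\|(\mathbf I-\boldsymbol\Pi)\mathbf y\|^2\le\beta\,\mathrm{Tr}\big((\mathbf I-\boldsymbol\Pi)\boldsymbol\Omega'\big)+\eta S_0.\tag{13}
$$

It remains to control $\mathbf x=\boldsymbol\Pi\mathbf y$. Let $t_v\ge0$ be the trace of the $v$th diagonal block of $\boldsymbol\Pi\boldsymbol\Omega'\boldsymbol\Pi$, so that $\sum_vt_v=\mathrm{Tr}(\boldsymbol\Pi\boldsymbol\Omega')$. The constraints (E3) imply

$$
|\mathbf a^H\mathbf x_v|^2\le\|\mathbf a\|^2t_v+p/|V|\qquad\text{for all }\mathbf a\in\mathcal N(n,\eta).
$$

If $\mathbf x_v\neq\mathbf 0$, choose $\mathbf a$ as in (8) and divide by $\|\mathbf a\|^2$ to get

$$
(1-\eta)\|\mathbf x_v\|^2-t_v\le\frac{4p}{|V|}\,\frac{\|\mathbf x_v\|_\infty^2}{\|\mathbf x_v\|^2}.
$$

The left side is also at most $\|\mathbf x_v\|^2$. It is therefore at most the geometric mean of these two upper bounds:

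$$
(1-\eta)\|\mathbf x_v\|^2-t_v\le2\sqrt{p/|V|}\;\|\mathbf x_v\|_\infty .
$$

This inequality holds for $\mathbf x_v=\mathbf 0$ as well. Summing over $v$ and using (11), we find

$$
(1-\eta)\|\mathbf x\|^2-\mathrm{Tr}(\boldsymbol\Pi\boldsymbol\Omega')\le2\eta\sqrt p\,\|\mathbf x\|\le\eta p+\eta\|\mathbf x\|^2 .
$$

Since $\beta p\le S_0$, it follows that

$$
(1-2\eta)\,\beta\|\boldsymbol\Pi\mathbf y\|^2\le\beta\,\mathrm{Tr}(\boldsymbol\Pi\boldsymbol\Omega')+\eta S_0.\tag{14}
$$

Adding (12), (13) and (14) yields

$$
(1-2\eta)\,\mathbf w^H\mathbf R_h\mathbf w\le\gamma_e\mathrm{Tr}(\mathbf R_h\boldsymbol\Sigma)+(\alpha+3\eta)\gamma_b\sigma_n^2 .
$$

Hence

$$
\mathrm{SINR}_b\le\frac{\max\{\gamma_e,(\alpha+3\eta)\gamma_b\}}{1-2\eta}\le\frac{1+3\eta\gamma_b/\gamma_e}{1-2\eta}\,\max\{\gamma_e,\alpha\gamma_b\}.
$$

The last fraction tends to one as $\eta\to0$. Steps 1–4 and Fact 1 thus establish our final result.

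**Proposition 4.** *Fix $\delta>0$, $k\ge1$, and rational numbers $\gamma_b>\gamma_e>0$, $\sigma_n^2>0$, $\lambda_1\ge\dots\ge\lambda_k>\beta>0$ and $P>P_0$. Consider instances of (1) with $\mathbf R_h=\mathrm{diag}(\lambda_1,\dots,\lambda_k,\beta,\dots,\beta)$ and $M=O(N_t)$ perfectly known Eves, where $N_t$ is part of the input. It is NP-hard to distinguish between the following cases:*

- *$P^\star_{\rm AN}\le P$;*
- *every admissible design, of any power, has $\mathrm{SINR}_b\le(1+\delta)\max\{\gamma_e,\ \alpha(\beta)\gamma_b\}$.*

Suppose that P $\ne$ NP and $\alpha(\beta)\gamma_b\ge\gamma_e$. Propositions 3 and 4 then identify $\alpha(\beta)\gamma_b$ as the supremum of the SINR levels that a polynomial-time algorithm can guarantee on such instances with $P^\star_{\rm AN}\le P$. Allowing the algorithm unlimited transmit power does not raise this level.

## 4. NUMERICAL EXAMPLES AND DISCUSSIONS

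As a first example, let Alice know Bob's channel up to an isotropic error, so that $\mathbf R_h=\bar{\mathbf h}\bar{\mathbf h}^H+\beta\mathbf I$. This is the case $k=1$, with $\lambda_1=\|\bar{\mathbf h}\|^2+\beta$. By (7), solving (2) once and applying (6) already attains $\alpha(\beta)\gamma_b$. Under the two assumptions just stated, no polynomial-time method has a better worst-case guarantee. The table evaluates (5); its entries hold for all $N_t$, all $M$ and all channels of Eves.

| $\beta/\lambda_1$ | $P/P_0$ | $\alpha(\beta)$ | Bound on SINR loss |
|---|---|---|---|
| $0$ | any | $1$ | $0$ dB (the case of [1]) |
| $0.01$ | $2$ | $98/99$ | $\approx0.04$ dB |
| $0.01$ | $10$ | $10/11$ | $\approx0.41$ dB |
| $0.1$ | $2$ | $8/9$ | $\approx0.51$ dB |
| $0.1$ | $4$ | $2/3$ | $\approx1.76$ dB |

For $\beta>0$, the loss cannot be traded for a finite power penalty. Since $\max\{\gamma_e,\alpha(\beta)\gamma_b\}<\gamma_b$ when $P>P_0$, Proposition 4 with small $\delta$ shows that even deciding the feasibility of (1) is NP-hard, however small the fixed error level is.

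As a second example, let $\mathbf R_h$ have eigenvalues $1,\tfrac12,0,\dots,0$, and let $P=1.5P_0$ and $\gamma_b\ge2\gamma_e$. Then $\rho=2$, so the relaxation can overstate the attainable SINR by almost 3 dB. Nevertheless, whenever (1) is feasible within this budget, Proposition 3 reaches $(1-\delta)\gamma_b$ with $O(1/\delta)$ SDPs. The relaxation gap and the computational limit can thus differ when there are several dominant eigenvalues.

Two questions are not settled here. First, our converse results let the number of Eves grow. For a prescribed small $M$, the bounds from [3, 5, 9] can be better than $\rho$. Second, when $\gamma_b/\rho$ or $\alpha(\beta)\gamma_b$ is below $\gamma_e$, the corresponding converse rules out any guaranteed constant-factor advantage of Bob over the limit $\gamma_e$. It does not determine the best SINR below $\gamma_e$ within the power budget.
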